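# On Learning Markov Chains Along Their Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-max risk of estimating a $k$-state Markov chain, with states weighted by their stationary probabilities, is known asymptotically when every transition probability is at least $\delta>0$. The answer does not involve $\delta$, yet without this assumption the risk need not vanish. We show that the assumption and the asymptotics can both be dropped if each state is weighted by the fraction of time the sample actually spends there.

For every chain, every initial distribution, and every number $n$ of transitions, the $L_2$ risk of a simple estimator is at most $(k-1)/n$. This is optimal, constant included, whenever $k=o(n)$. For KL- and Chi-squared divergences we determine the risk up to constant factors for all $n\ge k$. When $1\ll k\ll\sqrt n$, we show that it is asymptotic to $k^2/(2n)$ and $k^2/n$, respectively. Earlier assumption-free bounds lose a factor that grows with $n$.

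## 1 Introduction

The usual estimators of a Markov chain treat the departures from each state as an i.i.d. sample of fixed size. In fact the size is random, and it depends on the very transitions being counted. We ask how much this dependence costs.

Let $k\ge2$, and let $\mathbb M^k$ be the collection of all Markov chains over $[k]:=\{1,\dots,k\}$, with arbitrary initial distributions. We observe $X_0,\dots,X_n$ from a chain with transition matrix $M$. Write $N_{ij}$ for the number of transitions from $i$ to $j$, and $N_i:=\sum_jN_{ij}$, so that $\sum_iN_i=n$.

Given a loss $L$ between distributions and an estimator $\hat M$, abbreviate $L_i:=L(M(i,\cdot),\hat M(i,\cdot))$. Our main losses are
$$
L_2(p,q)=\|p-q\|^2,\qquad D_{\rm KL}(p,q)=\sum_jp_j\log\frac{p_j}{q_j},\qquad \chi^2(p,q)=\sum_j\frac{p_j^2}{q_j}-1 .
$$

Hao, Orlitsky and Pichapati [8] studied the worst-state risk $\varepsilon_n^L=\max_i\mathbb E L_i$ and the stationary risk $\tilde\varepsilon_n^L=\sum_i\pi_i\,\mathbb EL_i$, where $\pi$ is the stationary distribution. Let $\mathbb M^k_\delta$ consist of the chains whose transition probabilities are all at least $\delta$. For fixed $k$ and $\delta\in(0,1/k)$, they found the minimax value of $\tilde\varepsilon_n^L$ over $\mathbb M^k_\delta$ to be asymptotic to
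$$
\frac{k-1}{n}\quad(L_2),\qquad \frac{k(k-1)}{2n}\quad({\rm KL}),\qquad \frac{k(k-1)}{n}\quad(\chi^2).\tag{1}
$$

Although $\delta$ is absent from (1), it cannot be set to zero. A chain may place half of its stationary mass on states that the sample is unlikely to reach.

This obstacle concerns the weights $\pi_i$, and not the accuracy with which the visited states are learned. We therefore replace $\pi_i$ by $N_i/n$, which converges to $\pi_i$ on $\mathbb M_\delta^k$, and define the minimax *path risk*
$$
\hat\varepsilon_n^L(\mathbb M^k):=\inf_{\hat M}\ \sup_{(M)\in\mathbb M^k}\ \mathbb E\sum_{i\in[k]}\frac{N_i}{n}L_i .
$$
Our question is whether the constants in (1) survive for the path risk over *all* chains, and whether they hold at finite $n$.

**Related Work.** For a fixed number of i.i.d. samples, sharp constants are due to Trybuła [13] for $L_2$, Braess and Sauer [4] for KL, and Kamath et al. [10] for Chi-squared. Worst-state guarantees for Markov chains depend on mixing and on the smallest stationary probability [14].

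Losses weighted by the observed visits were used for transition densities by Lacour [11] and by Akakpo and Lacour [1], under assumptions on the chain. Sart [12, Proposition 1] removed the assumptions at the price of a logarithm. For $k$ states his bound on the Hellinger path risk is $O(k^2\log n/n)$. The self-normalized inequality of Garivier and Leonardi [5, Proposition A.1] also needs no mixing, but its tail bound $2e\lceil x\log n\rceil e^{-x}$ costs a $\log\log n$ factor in expectation.

Logarithms appear in other assumption-free formulations as well. Bensimon, Kontorovich and Wolfer [2] obtain $O(k^2\log n/n)$ for a Rényi divergence rate. Placing all the weight on the final state gives the prediction problem. There Han, Jana and Wu [7] proved that a logarithm is necessary: for stationary chains and $3\le k\le O(\sqrt n)$, the KL risk is $\Theta(\frac{k^2}{n}\log\frac n{k^2})$.

Our first result shows that under $L_2$ loss the dependence costs nothing.

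**Theorem 1.** *For all $k\ge2$ and $n\ge1$,*
$$
\Big(1-4(k/n)^{1/3}\Big)\frac{k-1}{n}\ \le\ \hat\varepsilon_n^{L_2}(\mathbb M^k)\ \le\ \frac{k-1}{n}.
$$

For the two divergences, it adds at most a constant to the factor $k-1$ in (1).

**Theorem 2.** *For all $k\ge2$ and $n\ge1$,*
$$
\Big(1-\frac{13k}{\sqrt n}\Big)\frac{k(k-1)}{2n}\ \le\ \hat\varepsilon_n^{\rm KL}(\mathbb M^k)\ \le\ \frac{k(k+\frac65)}{2n}
$$
*and*
$$
\Big(1-\frac{13k}{\sqrt n}\Big)\frac{k(k-1)}{n}\ \le\ \hat\varepsilon_n^{\chi^2}(\mathbb M^k)\ \le\ \frac{k(k-\frac12)}{n}.
$$

These bounds match asymptotically when $k\to\infty$ and $k=o(\sqrt n)$. For fixed $k$ they leave a gap, which we do not close. Up to constant factors we can also treat samples shorter than the number of parameters.

**Theorem 3.** *For all $n\ge k\ge2$, with universal implied constants,*
$$
\hat\varepsilon_n^{\rm KL}(\mathbb M^k)=\Theta\Big(\log\Big(1+\frac{k^2}{n}\Big)\Big)\qquad\text{and}\qquad\hat\varepsilon_n^{\chi^2}(\mathbb M^k)=\Theta\Big(\frac{k^2}{n}\Big).
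$$

Squared Hellinger distance is at most KL-divergence, so the logarithm in Sart's bound is unnecessary for finite-state chains.

More generally, let $D_f(p,q)=\sum_jq_jf(p_j/q_j)$ with $f$ convex and $f(1)=0$. As in [8], we say that $D_f$ is *ordinary* when $f\in C^3(0,\infty)$, $f''(1)\neq0$, and $f(x)e^{-cx}\to0$ as $x\to\infty$ for every $c>0$.

**Theorem 4.** *For fixed $k$ and every ordinary $f$-divergence with $f(0):=f(0+)<\infty$,*
$$\hat\varepsilon_n^f(\mathbb M^k)=O(1/n).$$

The upper bounds come from inequalities that hold for each state separately. Let
$$
C_{L_2}:=1-\frac1k,\qquad C_{\chi^2}:=k-\frac12,\qquad C_{\rm KL}:=\frac k2+\frac35 .
$$

**Theorem 5.** *Let $L$ be one of these three losses, and use the corresponding estimator of Section 2.1. For every chain in $\mathbb M^k$, every $n$, and every state $i$,*
$$\mathbb E[N_iL_i]\le C_L .$$
*Consequently, however $k$ and $\delta$ vary with $n$, if $n\delta\to\infty$ then*
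$$\varepsilon_n^L(\mathbb M_\delta^k)\le(1+o(1))\frac{C_L}{n\delta}.$$

The last statement gives worst-state upper bounds for general $k$ and $n$, a direction proposed in [8].

Section 2 defines the estimators and describes how a chain samples one of its rows. Sections 3 and 4 present the priors and the stopping arguments behind the lower and upper bounds. Section 5 gives two examples, and Section 6 concludes. The proofs are completed in Sections 7 and 8.

## 2 Definitions and Notation

Throughout, $u$ is the uniform distribution over $[k]$, $e_j$ is the $j$-th unit vector, and $\mathbb N$ includes $0$.

The digamma function $\psi$ is concave, with $\int_x^{x+1}\psi=\log x$ and $\psi(x+1)=\psi(x)+1/x$. The midpoint and trapezoid inequalities therefore give
$$
\log(x+\tfrac12)\le\psi(x+1)\le\log x+\tfrac1{2x},\qquad x>0.\tag{2}
$$

### 2.1 Add-constant estimators and their variants

We apply classical i.i.d. estimators to each row. For $L_2$ we use the add-$\sqrt{N_i}/k$ estimator, as in [8], and for Chi-squared the add-one estimator:
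$$
\hat M(i,j)=\frac{N_{ij}+\sqrt{N_i}/k}{N_i+\sqrt{N_i}},\qquad\qquad \hat M(i,j)=\frac{N_{ij}+1}{N_i+k}.
$$
For KL we use the Braess–Sauer estimator, which makes $\hat M(i,j)$ proportional to $c_{N_{ij}}$, where
$$
c_0=\tfrac12,\qquad c_1=2,\qquad c_b=b+\tfrac34\quad(b\ge2).
$$
All three output $u$ when $N_i=0$.

### 2.2 More on Markov chains

A *plan* is a finite set $\mathcal D\subset\mathbb N^k$ that is closed downward in the coordinatewise order. Let $Y_1,Y_2,\dots$ be i.i.d. with law $p$, and define
$$
Z_m:=e_{Y_1}+\dots+e_{Y_m},\qquad N:=\min\{m\ge0:Z_m\notin\mathcal D\}.
$$
Then $N$ is bounded. Since $Z_m$ cannot re-enter $\mathcal D$,
$$
\{N>m\}=\{Z_m\in\mathcal D\}.\tag{3}
$$

The next lemma is a variant of the array construction of a Markov chain [3], in which excursions are listed according to their first step.

**Lemma 1.** *Fix a chain, a state $i$, and $n$, and let $p=M(i,\cdot)$. There is a random plan $\mathcal D$, independent of $(Y_m)$, such that $(N_{ij})_{j\in[k]}$ has the law of $Z_N$.*

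*Proof.* Run the chain until the time $\tau\in[0,\infty]$ of its first visit to $i$. For each $j$, prepare an infinite list of i.i.d. paths of the chain, started at $j$ and stopped on reaching $i$. These paths have no steps if $j=i$, and they may be infinite. Let $t_{j,r}$ be one plus the number of steps of the $r$-th path in list $j$. Take the initial run, the lists, and $(Y_m)$ to be independent.

At the $m$-th visit to $i$, move to $Y_m$ and follow the first unused path in list $Y_m$. By the strong Markov property, this generates the given chain.

Visit number $m+1$ occurs at time $\tau+\sum_j\sum_{r\le Z_m(j)}t_{j,r}$. Hence $N_i>m$ exactly when $Z_m$ belongs to
$$
\mathcal D:=\Big\{z\in\mathbb N^k:\ \tau+\sum_j\sum_{r\le z_j}t_{j,r}\le n-1\Big\}.
$$
This set is a plan because every $t_{j,r}\ge1$. ∎

## 3 Minimax estimation: lower bound

We bound the minimax risk from below by Bayes risks. Suppose the rows have independent Dirichlet priors and the initial distribution is fixed. The likelihood is proportional to $\prod_{i,j}M(i,j)^{N_{ij}}$, so the posterior of each row is Dirichlet, with the counts added to its parameters. The following lemma then bounds the posterior loss.

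**Lemma 2.** *Let $p\sim{\rm Dirichlet}(a_1,\dots,a_r)$, where every $a_j\ge\beta>0$, and let $a_+:=\sum_ja_j$. For every vector $q$,*
$$\mathbb E\|p-q\|^2\ge\frac{1-\|\mathbb Ep\|^2}{a_++1}.$$
*For every distribution $q$,*
$$
\mathbb ED_{\rm KL}(p,q)\ge\frac{r\beta\log(1+\frac1{2\beta})-\frac12}{a_+}
$$
*and*
$$
\mathbb E\chi^2(p,q)\ge2x+x^2,\qquad\text{where }\ x:=\frac{r(\sqrt{\beta^2+\beta}-\beta)-\frac12}{a_++\frac12}.
$$

The priors must also spread the visits over many states. For Theorem 1 we mix each row with a small uniform component. For Theorem 2 we take $\beta$ large, so that $M$ is nearly uniform in Frobenius norm. For Theorem 3 we let the chain alternate between unknown rows and uniform restarts.

## 4 Minimax estimation: upper bound

By Lemma 1 we may condition on the plan, and an empty plan contributes nothing. It therefore suffices to prove
$$
\mathbb E[N\,L(p,\hat p)]\le C_L\tag{4}
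$$
for every $p$ and every nonempty plan, where $\hat p$ is computed from $Z_N$.

It is not enough to know that $N$ is a stopping time. If $p$ is not a point mass, the law of the iterated logarithm makes $m$ times the loss after $m$ samples almost surely unbounded. Bounded stopping times can thus make the left side of (4) arbitrarily large.

We use the additional property (3): whether sampling continues depends only on the current counts. This gives an optional stopping identity for processes that need not be martingales.

**Lemma 3.** *For $m\ge1$ let $A_m$ be a real function of $Y_1,\dots,Y_m$, and suppose that*
$$\mathbb E[A_{m+1}\mid Z_m]=\mathbb E[A_m\mid Z_m].$$
*Then $\mathbb EA_N=\mathbb EA_1$ for every nonempty plan.*

*Proof.* By (3),
$$A_N=A_1+\sum_{m\ge1}(A_{m+1}-A_m)\mathbf 1\{Z_m\in\mathcal D\}.$$
The sum is finite, and each term has mean zero. ∎

Given $Z_m$, the symbols $Y_1,\dots,Y_m$ are exchangeable, so $Y_m=j$ with probability $Z_m(j)/m$. We can therefore cancel the drift of the normalized loss by terms that involve only the last symbol. Conditioning on counts under a sequential plan goes back to Girshick, Mosteller and Savage [6], who used it to construct unbiased estimators.

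Lemma 3 handles $L_2$ and Chi-squared. For KL we pass to continuous time and control the drift by a correlation inequality. The fixed-sample input is the following result.

**Lemma 4** (Braess and Sauer [4]). *Over a two-symbol alphabet, let $\hat p$ be the Braess–Sauer estimate from $m$ i.i.d. samples. Then $m\sup_p\mathbb ED_{\rm KL}(p,\hat p)\to\frac12$ as $m\to\infty$.*

## 5 Examples

Two calculations show that fixed-sample bounds do not transfer automatically. In both, $k=2$ and $X_0=1$.

**The empirical estimator.** For every fixed sample size $m$, the empirical distribution satisfies $m\,\mathbb EL_2\le1-1/k=1/2$.

Now take $M(1,\cdot)=(\frac12,\frac12)$, $M(2,\cdot)=(1,0)$ and $n=4$. The $L_2$ loss at state $1$, multiplied by $N_1$, equals $1,\frac16,\frac12,2$ with probabilities $\frac14,\frac58,\frac1{16},\frac1{16}$. Its mean is $\frac{49}{96}>\frac12$. Thus Theorem 5 fails for the empirical estimator.

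**The add-one estimator.** For fixed $m$, this estimator satisfies $m\,\mathbb E\chi^2\le k-1=1$ [10].

Let state $2$ be absorbing, and let $M(1,2)=3/n$. As $n\to\infty$, the expected Chi-squared loss at state $1$, weighted by $N_1$, tends to
$$
\int_0^3e^{-t}\,\frac{(t-2)^2}{2}\,dt+4e^{-3}=1+\tfrac32e^{-3}>1 .
$$
So for this estimator $C_{\chi^2}$ cannot be replaced by $k-1$.

## 6 Conclusions

A Markov chain can be learned on the states it visits at the i.i.d. rate, without mixing, irreducibility or stationarity. Under $L_2$ loss the i.i.d. constant holds at every sample size. Under KL and Chi-squared losses it holds up to a factor $1+O(1/k)$. Whether that factor can be removed for fixed $k$ remains open.

## 7 Minimax estimation: proofs of the lower bounds

### 7.1 Proof of Lemma 2

The first bound is the sum of the coordinate variances of $p$.

The expected KL-divergence is minimized at $q=\mathbb Ep$, where it equals
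$$
\sum_j\frac{a_j}{a_+}\big[\psi(a_j+1)-\log a_j\big]-\big[\psi(a_++1)-\log a_+\big].
$$
Apply (2), and use that $a\log(1+\frac1{2a})$ increases with $a$.

For Chi-squared, Cauchy–Schwarz gives
$$
1+\mathbb E\chi^2(p,q)\ge\Big(\sum_j\sqrt{\mathbb Ep_j^2}\Big)^2=\frac{\big(\sum_j\sqrt{a_j^2+a_j}\big)^2}{a_+(a_++1)}\ge(1+x)^2 .
$$
The last step uses $a_+(a_++1)\le(a_++\frac12)^2$ and the fact that $\sqrt{a^2+a}-a$ increases with $a$. ∎

### 7.2 $L_2$ lower bound

Let $\kappa:=1-1/k$ and $\eta:=(k/n)^{1/3}$. We may assume $\eta<1/4$. Draw $p^1,\dots,p^k$ independently from the symmetric Dirichlet distribution over $[k]$ whose parameters sum to $1/\eta-1$, and set
$$M(i,\cdot)=(1-\eta)p^i+\eta u.$$
Each transition can be generated by first tossing a coin that selects $u$ with probability $\eta$. Reveal these coins to the estimator, which can only lower the Bayes risk.

The posterior of $p^i$ is then Dirichlet, with some mean $\bar p^i$ and with parameter sum at most $N_i+1/\eta-1$. By Lemma 2,
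$$
n\,\hat\varepsilon_n^{L_2}(\mathbb M^k)\ge(1-\eta)^2\sum_i\mathbb E\Big[(1-\|\bar p^i\|^2)\frac{N_i}{N_i+1/\eta}\Big].
$$
We have $0\le1-\|\bar p^i\|^2\le\kappa$. By Jensen's inequality,
$$\mathbb E[1-\|\bar p^i\|^2]\ge\mathbb E[1-\|p^i\|^2]=\kappa(1-\eta).$$
Also, $N_i$ stochastically dominates a ${\rm Binomial}(n-1,\eta/k)$ variable, so
$$
\mathbb E\frac{1/\eta}{N_i+1/\eta}\le\frac1\eta\,\mathbb E\frac1{N_i+1}\le\frac{k}{n\eta^2}=\eta .
$$
Each summand is therefore at least $\kappa(1-2\eta)$. Since $k\kappa=k-1$ and $(1-\eta)^2(1-2\eta)\ge1-4\eta$, the lower bound of Theorem 1 follows. ∎

### 7.3 Lower bounds for KL and Chi-squared

Let $\beta:=\sqrt n/k$. We may assume $\beta>13$. Draw the rows independently from ${\rm Dirichlet}(\beta,\dots,\beta)$, and put $\Delta(i,j):=M(i,j)-1/k$. Then
$$\mathbb E\|\Delta\|_F^2=\frac{k-1}{k\beta+1}\le\frac1\beta.$$

We first show that most states are visited often. Let $\nu$ be the row vector $(N_i/n)_i$, and let $\zeta:=\nu-\nu M$. We have
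$$
n\zeta=e_{X_0}-M(X_{n-1},\cdot)+\sum_{t=1}^{n-1}\big(e_{X_t}-M(X_{t-1},\cdot)\big).
$$
Given $M$, the summands are martingale differences with second moments at most $1$. Hence
$$\mathbb E\|\zeta\|^2\le\frac{(\sqrt2+\sqrt{n-1})^2}{n^2}\le\frac3n.$$

Put $y:=\sqrt k\,\|\nu-u\|$, so that $k\|\nu\|^2=1+y^2$. From $\nu-u=\nu\Delta+\zeta$ we get
$$
\frac{y}{\sqrt{1+y^2}}\le\|\Delta\|_F+\sqrt k\,\|\zeta\| .
$$
For a uniformly chosen $i$, the number $k\nu_i$ has mean $1$ and variance $y^2$. By Cantelli's inequality, the fraction of states with $N_i<n/(2k)$ is at most
$$\frac{y^2}{y^2+\frac14}\le\frac{4y^2}{1+y^2}.$$
The expected fraction is thus at most $8/\beta+24k/n\le9/\beta$.

Every other state has $N_i\ge k\beta^2/2$. Consequently,
$$
\mathbb E\sum_i\frac{N_i}{N_i+k\beta+\frac12}\ge k\Big(1-\frac9\beta\Big)\Big(1-\frac3\beta\Big).\tag{5}
$$

Both $\beta\log(1+\frac1{2\beta})$ and $\sqrt{\beta^2+\beta}-\beta$ are at least $\frac12-\frac1{8\beta}$. By Lemma 2, the posterior KL loss of row $i$ is at least
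$$
\frac{k-1}{2}\Big(1-\frac1{2\beta}\Big)\frac1{N_i+k\beta+\frac12},
$$
and the posterior Chi-squared loss is at least twice this. Multiplying by $N_i/n$, summing, and applying (5) gives the lower bounds of Theorem 2. ∎

### 7.4 Lower bounds for general $k$ and $n$

For $k=2$, take uniform priors on both rows. Lemma 2 bounds both posterior losses below by a constant times $1/(N_i+3)$. Some $N_i$ is at least $1$, so both risks are $\Omega(1/n)$.

For $n\ge k\ge3$, let
$$
h:=\lfloor k/2\rfloor,\qquad r:=k-h,\qquad m:=2+n/h,\qquad\beta:=\min\{1,m/r\}.
$$
Then $r/m=\Theta(k^2/n)$ and $2\le r\beta\le m$.

Give the first $h$ rows independent ${\rm Dirichlet}(\beta,\dots,\beta)$ priors on the last $r$ states. Let the other rows and the initial distribution be uniform over $[h]$. An estimator gains nothing by placing mass outside the known support of a row.

The $n':=\lceil n/2\rceil$ even-indexed states among $X_0,\dots,X_{n-1}$ are i.i.d. uniform over $[h]$. Therefore $\mathbb E\sum_{i\le h}N_i^2\le n'm/2$, and
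$$
\mathbb E\sum_{i\le h}N_i\mathbf 1\{N_i\le m\}\ge n'/2\ge n/4.\tag{6}
$$

If $N_i\le m$, the posterior parameters of row $i$ sum to at most $2m$. Moreover,
$$
r\beta\log\Big(1+\frac1{2\beta}\Big)\ge2\log\frac32>\frac34,\qquad r\big(\sqrt{\beta^2+\beta}-\beta\big)\ge(\sqrt2-1)r\sqrt\beta>\frac34 .
$$
Subtracting $\frac12$ from either left side thus leaves at least a third of it.

By Lemma 2, the posterior KL loss is at least
$$\frac{r\beta}{6m}\log\Big(1+\frac1{2\beta}\Big)=\Omega\big(\log(1+r/m)\big).$$
For Chi-squared, the lemma applies with $x=\Omega(r\sqrt\beta/m)$. If $\beta=1$ then $x=\Omega(r/m)$, and otherwise $x^2=\Omega(r/m)$. Together with (6), these estimates prove the lower bounds of Theorem 3. ∎

## 8 Minimax estimation: proofs of the upper bounds

In Sections 8.1–8.4 we fix a distribution $p$ and a nonempty plan $\mathcal D$.

### 8.1 $L_2$ upper bound

Let $\kappa:=1-1/k$, and define
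$$
w:=u-p,\qquad \xi_m:=e_{Y_m}-p,\qquad S_m:=Z_m-mp,\qquad W_m:=S_m+\sqrt m\,w .
$$
After $m$ samples, $\hat p-p=W_m/(m+\sqrt m)$. Our goal is therefore
$$\mathbb E\frac{\|W_N\|^2}{(1+\sqrt N)^2}\le\kappa.$$

Direct expansion gives
$$
\|\xi_m\|^2=1-\|p\|^2+2\langle\xi_m,w\rangle,\qquad 1-\|p\|^2+\|w\|^2=\kappa .\tag{7}
$$
In particular, $2\langle\xi_m,w\rangle\le\|\xi_m\|^2\le2$.

Let $K_m:=\sum_{a\ne b}\langle\xi_a,\xi_b\rangle$, summed over ordered pairs in $[m]$. This is a function of $Z_m$, and by (7),
$$
\|W_m\|^2=m\kappa+K_m+2(1+\sqrt m)\langle S_m,w\rangle.\tag{8}
$$

**A mean-zero quantity.** Set
$$
g_m:=\frac1{m+\sqrt m},\qquad\alpha_m:=m(g_m-g_{m+1}),\qquad\gamma_m:=m\Big(\frac1{\sqrt m}-\frac1{\sqrt{m+1}}\Big),
$$
and
$$
A_m:=g_mK_m+\frac{2\langle S_m,w\rangle}{\sqrt m}-\alpha_m\langle S_{m-1},\xi_m\rangle-2\gamma_m\langle\xi_m,w\rangle .
$$
By exchangeability,
$$\mathbb E[\xi_m\mid Z_m]=\frac{S_m}m,\qquad \mathbb E[\langle S_{m-1},\xi_m\rangle\mid Z_m]=\frac{K_m}m.$$
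Since $\xi_{m+1}$ is centered and independent of $Z_m$, it follows that
$$
\mathbb E[A_m\mid Z_m]=g_{m+1}K_m+\frac{2\langle S_m,w\rangle}{\sqrt{m+1}}=\mathbb E[A_{m+1}\mid Z_m].
$$
Also $\mathbb EA_1=0$. Lemma 3 gives $\mathbb EA_N=0$.

**A pointwise inequality.** It remains to prove, for every $m\ge1$, that
$$
\frac{\|W_m\|^2}{(1+\sqrt m)^2}\le\kappa+A_m.\tag{9}
$$
Drop the index $m$, and write
$$s:=\sqrt m,\qquad t:=\sqrt{m+1},\qquad \epsilon:=t-s=\frac1{s+t},\qquad h:=\frac1{1+s}.$$
Then
$$
\gamma=\frac{s\epsilon}{t},\qquad\alpha=\frac{hs(1+\epsilon)}{t(1+t)}=\gamma\,\frac{1+s+t}{(1+s)(1+t)}.
$$
We claim that
$$
0\le2\gamma-\alpha s\le2\alpha\qquad\text{and}\qquad\alpha^2s\le h^3.\tag{10}
$$
The first inequality is equivalent to $s(1+s+t)\le2(1+s)(1+t)$, which holds because $s\le t$. The second follows from
$$(2+s)(1+s+t)-2(1+s)(1+t)=s(1-\epsilon)\ge0.$$
For the third, $2s\epsilon\le1$ implies $s(1+\epsilon)^2\le s+1+\epsilon=1+t$. Hence
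$$
\frac{\alpha^2s}{h^3}=\frac{s^2(1+s)}{t^2(1+t)}\cdot\frac{s(1+\epsilon)^2}{1+t}\le1 .
$$

Using (8) and $S_{m-1}=W-sw-\xi$, we obtain
$$
\kappa+A-h^2\|W\|^2=\Big[\frac{h^2}{s}\|W\|^2-\alpha\langle W,\xi\rangle\Big]+\kappa h+\Big[\alpha\|\xi\|^2-(2\gamma-\alpha s)\langle\xi,w\rangle\Big].
$$
The last bracket is nonnegative, by (10) and $2\langle\xi,w\rangle\le\|\xi\|^2$. Completing the square shows that the first bracket is at least
$$-\frac{\alpha^2s\|\xi\|^2}{4h^2}\ge-\frac h2.$$
Since $\kappa\ge\frac12$, inequality (9) follows. This proves (4) for $L_2$. ∎

### 8.2 Chi-squared upper bound

Fix $j$, and write $\theta:=p_j$, $B_m:=Z_m(j)$ and $I_m:=\mathbf 1\{Y_m=j\}$. Define
$$
A_m:=\frac{m\theta(m\theta-I_m)}{B_{m-1}+1}-(m-1)\theta\,\mathbf 1\{B_m>0\},\qquad A'_m:=\frac{m\theta}{B_{m-1}+1}+\mathbf 1\{B_m=0\}.
$$
Given $Z_m$ with $B_m=b$, the indicators $I_m$ and $I_{m+1}$ have means $b/m$ and $\theta$. Substitution yields
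$$
\mathbb E[A_m\mid Z_m]=\mathbb E[A_{m+1}\mid Z_m]=\begin{cases}\dfrac{m(m+1)\theta^2}{b+1}-m\theta,&b\ge1,\\[2mm] m^2\theta^2,&b=0,\end{cases}
$$
and
$$
\mathbb E[A'_m\mid Z_m]=\mathbb E[A'_{m+1}\mid Z_m]=\begin{cases}\dfrac{(m+1)\theta}{b+1},&b\ge1,\\[2mm] m\theta+1,&b=0.\end{cases}
$$
Since $\mathbb EA_1=0$ and $\mathbb EA_1'=1$, Lemma 3 gives
$$
\mathbb E\frac{N\theta(N\theta-I_N)}{B_{N-1}+1}\le\theta\,\mathbb E[N-1],\qquad\mathbb E\frac{N\theta}{B_N+1}\le1.\tag{11}
$$

For real $x$ and $b\ge1$,
$$
\frac{x^2}{b+1}-\frac{x(x-1)}{b}=\frac{x(b+1-x)}{b(b+1)}\le\frac{b+1}{4b}\le\frac12 .
$$
Apply this with $x=N\theta$ and $b=B_N$ on the event $\{I_N=1\}$. The first part of (11) then implies
$$
\mathbb E\frac{N^2\theta^2}{B_N+1}\le\theta\,\mathbb E[N-1]+\frac12\Pr(Y_N=j).\tag{12}
$$

Let $\Sigma:=\sum_jp_j^2/(Z_N(j)+1)$. Summing (12) over $j$ gives $\mathbb E[N^2\Sigma]\le\mathbb EN-\frac12$. The second part of (11), weighted by $p_j$ and summed, gives $\mathbb E[N\Sigma]\le1$. For the add-one estimator, therefore,
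$$
\mathbb E[N\chi^2(p,\hat p)]=\mathbb E[N(N+k)\Sigma-N]\le k-\tfrac12 .
$$
This proves (4) for Chi-squared. ∎

### 8.3 KL upper bound

Let $\ell(x,c):=x\log(x/c)-x+c\ge0$. Apply Lemma 4 to the distribution $(x/m,1-x/m)$. When the first symbol appears $b$ times, $m$ times the loss tends to $\ell(x,c_b)$. By Fatou's lemma,
$$
\mathbb E\,\ell(x,c_B)\le\tfrac12\qquad\text{for all }x\ge0,\text{ where }B\sim{\rm Poisson}(x).\tag{13}
$$

**Continuous time.** Let the $Y_m$ arrive at the jump times of an independent unit-rate Poisson process. The count vector $V_t$ at time $t$ has independent ${\rm Poisson}(tp_j)$ coordinates.

Let $T$ be the time of the $N$-th arrival. Then $V_T=Z_N$ and $\{T>t\}=\{V_t\in\mathcal D\}$. Given $(Y_m)$, the time $T$ has the ${\rm Gamma}(N,1)$ law. Define
$$
\Phi(t,z):=\sum_j\ell(tp_j,c_{z_j}),\qquad R(t):=\mathbb E\Phi(t,V_t).
$$
By (13), $R(t)\le k/2$ for all $t$.

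**Normalization.** Let $Q:=\sum_jc_{Z_N(j)}$, and note that $Q\ge N+1$. We have the identity
$$\Phi(T,V_T)=T\,D_{\rm KL}(p,\hat p)+\ell(T,Q).$$
Given $(Y_m)$, the mean of $T$ is $N$, and the mean of $\ell(T,Q)$ is
$$
N\psi(N+1)-N\log Q-N+Q\ \ge\ 1-N\log\frac{N+1}{N+\frac12}\ \ge\ \frac12 .
$$
Here we used (2) and the fact that $Q-N\log Q$ increases for $Q\ge N$. Thus
$$
\mathbb E[N\,D_{\rm KL}(p,\hat p)]\le\mathbb E\Phi(T,V_T)-\tfrac12.\tag{14}
$$

**The cost of stopping.** The drift of $\Phi(t,V_t)$ at $V_t=z$ is $G_t(z)=\sum_{j:\,p_j>0}p_j\,d(tp_j,z_j)$, where
$$
d(x,b):=\log\frac{x}{c_b}-x\log\frac{c_{b+1}}{c_b}+c_{b+1}-c_b .
$$
Dynkin's formula, applied at $T$ and at fixed times, gives
$$
\mathbb E\Phi(T,V_T)=R(0)+\int_0^\infty\mathbb E\big[G_t(V_t)\mathbf 1\{T>t\}\big]dt,\qquad R'(t)=\mathbb EG_t(V_t).
$$
All integrals converge absolutely. Indeed, writing $|z|:=\sum_jz_j$, we have $|G_t(z)|=O(1+|\log t|+t+|z|)$, while $\Pr(T>t)$ decays exponentially. Subtracting $\mathbb ER(T)=R(0)+\int_0^\infty R'(t)\Pr(T>t)\,dt$ yields
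$$
\mathbb E\Phi(T,V_T)-\mathbb ER(T)=\int_0^\infty{\rm Cov}\big(G_t(V_t),\mathbf 1\{V_t\in\mathcal D\}\big)\,dt.\tag{15}
$$

We next show that $G_t$ is nearly increasing. With $x=tp_j$ and $b=z_j$,
$$
t\,[G_t(z)-G_t(z+e_j)]=\rho_bx-\sigma_bx^2,
$$
where
$$
\rho_b:=\log\frac{c_{b+1}}{c_b}+2c_{b+1}-c_b-c_{b+2},\qquad\sigma_b:=\log\frac{c_{b+1}^2}{c_bc_{b+2}}.
$$
Every $\sigma_b$ is positive, so this quadratic is at most $\rho_b^2/(4\sigma_b)$. There are three cases.

- For $b=0$, we have $\rho_0=\log4+\frac34<2.14$ and $\sigma_0=\log\frac{32}{11}>1.06$. The maximum is below $1.1$.
- For $b=1$, we have $0<\rho_1=\log\frac{11}8-\frac14<0.07$ and $\sigma_1=\log\frac{121}{120}>0.008$. The maximum is below $0.2$.
- For $b\ge2$, we have $0<\rho_b\le1/c_b$ and $\sigma_b\ge1/c_{b+1}^2$. The maximum is at most $\frac14(\frac{15}{11})^2<0.5$.

Hence $G_t(z)+1.1|z|/t$ is nondecreasing in each coordinate, whereas $\mathbf 1\{z\in\mathcal D\}$ is nonincreasing. Harris's inequality [9] states that a nondecreasing and a nonincreasing square-integrable function of independent real random variables have nonpositive covariance. Therefore
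$$
{\rm Cov}\big(G_t(V_t),\mathbf 1\{V_t\in\mathcal D\}\big)\le-\frac{1.1}{t}{\rm Cov}\big(|V_t|,\mathbf 1\{V_t\in\mathcal D\}\big)=-1.1\,\frac{d}{dt}\Pr(T>t).
$$
The equality uses $\frac d{dt}\Pr(V_t=z)=(|z|/t-1)\Pr(V_t=z)$.

The integral in (15) is thus at most $1.1$. Combining this with (14) and $R\le k/2$ gives
$$
\mathbb E[N\,D_{\rm KL}(p,\hat p)]\le\frac k2+1.1-\frac12=C_{\rm KL}.
$$
This proves (4) for KL. ∎

### 8.4 Upper bound for ordinary $f$-divergences

Subtracting a multiple of $x-1$ from $f$ leaves $D_f$ unchanged, so assume $f'(1)=0$. Under the hypotheses of Theorem 4, there is a constant $K=K(f,k)$ such that
$$
f(x)\le K\big[(x-1)^2+e^{x/4}\mathbf 1\{x>k+8\}\big],\qquad x\ge0 .
$$
Use the add-one estimator. By Section 8.2, the quadratic term contributes at most $Kk$ to $\mathbb E[ND_f(p,\hat p)]$.

For the other term, fix $j$ with $p_j>0$. Let $\tau_r$ be the index of the $r$-th occurrence of $j$ in $(Y_m)$, and put $y_r:=p_j\tau_r/r$. If $r=Z_N(j)+1$, then $N<\tau_r$, so
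$$N\hat p_j\le r\qquad\text{and}\qquad p_j/\hat p_j\le k+y_r.$$

The gaps between occurrences of $j$ are independent. Each gap, multiplied by $p_j$, is stochastically at most one plus a standard exponential variable. Hence $\mathbb Ee^{ry_r/2}\le(2\sqrt e)^r$.

On $\{y_r>8\}$ we have $y_r/4\le ry_r/2-2r$. The remaining contribution of $j$ is therefore at most
$$
Ke^{k/4}\sum_{r\ge1}r\,\mathbb E\big[e^{y_r/4}\mathbf 1\{y_r>8\}\big]\le Ke^{k/4}\sum_{r\ge1}r\,(2e^{-3/2})^r<\infty .
$$
Thus $\mathbb E[ND_f(p,\hat p)]$ is bounded uniformly over $p$ and $\mathcal D$. Lemma 1 now gives Theorem 4. ∎

### 8.5 Completing the proofs

Lemma 1 and (4) prove the first part of Theorem 5. Summing over the states and dividing by $n$ gives the upper bounds of Theorems 1 and 2.

For Theorem 3, use the add-one estimator. The inequality $D_{\rm KL}\le\log(1+\chi^2)$ and Jensen's inequality give
$$\hat\varepsilon_n^{\rm KL}(\mathbb M^k)\le\log(1+k^2/n).$$

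Finally, consider a chain in $\mathbb M_\delta^k$. Put $\lambda:=(n-1)\delta$ and $m:=(1-\lambda^{-1/4})\lambda$. The count $N_i$ stochastically dominates a ${\rm Binomial}(n-1,\delta)$ variable, so for $\lambda>1$ the Chernoff bound gives
$$\Pr(N_i<m)\le e^{-\sqrt\lambda/2}.$$
On this event the $L_2$ loss is at most $2$, and the other two losses are at most $m+k$. In each case $L_i\le4(m+1)C_L$. Therefore
$$
\mathbb EL_i\le\frac{C_L}{m}+4(m+1)C_Le^{-\sqrt\lambda/2}=(1+o(1))\frac{C_L}{n\delta}
$$
as $n\delta\to\infty$, uniformly in $k$ and $\delta$. This proves the second part of Theorem 5. ∎
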